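# The Largest Warping-Invariant Metric Below the Dynamic Time Warping Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain converted the dynamic time warping (dtw) distance into a warping-invariant semi-metric, the time-warp-invariant (twi) distance. This distance still violates the triangle inequality. We complete the conversion by determining the largest pseudo-metric below the dtw-distance, which we call the time-warp-geodesic (twg) distance. It is a warping-invariant geodesic metric on Jain's quotient space. Its definition is an infimum over arbitrarily many intermediate time series of arbitrary lengths. Our main result is that this infimum is attained, has an explicit form in terms of the dual of James' norm, and can be computed exactly with $O(n^3\log n)$ operations for time series of length at most $n$. The twg-distance agrees with the twi-distance up to a factor of $\sqrt n$, and no metric achieves a smaller factor.

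## 1 Introduction

Many methods for searching and clustering data rely on the triangle inequality. The dynamic time warping (dtw) distance [13], a standard proximity measure for time series, does not satisfy it. Nor is the dtw-distance warping-invariant: repeating an element of a time series can change its distance to other time series.

Jain [6] removed the second defect. He identified time series at dtw-distance zero and showed that the induced *time-warp-invariant* (twi) distance is a warping-invariant semi-metric with an explicit, computable form. The first defect remains. For example, the twi-distance from $(2,1,2)$ to $(0)$ is $3$, but the detour through $(4/3)$ has length $7/3$.

Other work approaches the triangle inequality in two ways. The first is to relax it. For time series of length at most $n$, the dtw-distance satisfies the inequality up to a factor of $\sqrt n$ [2, 9]. The $k$-DTW distance satisfies it up to a factor of $k$ [8]. Closest to this article, Conradi et al. [4] take the shortest-path closure of the dtw-distance on a finite dataset and show that it loses a factor of at most $\sqrt{2n}$. This closure depends on the dataset and can change when a time series is added.

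The second way is to give up the Euclidean cost. The discrete Fréchet distance [5] records only the largest deviation. The move-split-merge (msm) distance [14] adds absolute deviations and is warping-invariant if splits and merges are free. The DOPE distance [15] adds absolute deviations of local extrema.

These results leave three questions:

1. What is the largest pseudo-metric below the dtw-distance on the set of *all* time series?
2. How close can a metric be to the twi-distance?
3. Can the largest such pseudo-metric be computed in polynomial time?

A standard construction [3] describes this pseudo-metric as an infimum over chains of intermediate time series. We call it the *time-warp-geodesic* (twg) distance. Its metric properties are the easy part. The difficulty is that the construction bounds neither the number nor the lengths of the intermediate time series, and their values range over all reals.

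We answer the first question by an explicit formula that also yields shortest chains. For the second question, we show that the optimal factor is $\sqrt n$ and that the twg-distance attains it. For the third, we give an exact algorithm that uses $O(n^3\log n)$ operations. Thus the semi-metric in Jain's theorem can be replaced by a geodesic metric on the same space, while keeping warping-invariance, an explicit form, and polynomial-time computability. To our knowledge, neither a formula nor an algorithm for this metric was known.

Section 2 states the results. Section 3 compares the twg-distance with the twi- and Fréchet distances, and Section 4 concludes. The appendix contains the proofs.

## 2 A Warping-Invariant DTW Metric

We first recall the dtw- and twi-distances. We then introduce the twg-distance, state its explicit form and its metric properties, and discuss its computation.

### 2.1 Metric Properties

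A *pseudo-metric* is a non-negative symmetric function $e$ that satisfies $e(x,x)=0$ and the triangle inequality. It is a *metric* if $e(x,y)=0$ implies $x=y$. A *semi-metric* has all properties of a metric except possibly the triangle inequality. A metric is *geodesic* if any two points $x,y$ are joined by an isometric copy of the interval $[0,e(x,y)]$.

### 2.2 The DTW- and TWI-Distance

A *time series* is a non-empty finite sequence $x=(x_1,\dots,x_n)$ of reals. Its length is $|x|=n$, its sum is $\Sigma x$, and its Euclidean norm is $\|x\|$. The set of all time series is $\mathcal T$. A real number is added to or subtracted from a time series elementwise.

We write $xy$ for concatenation. A *factor* of $x$ is a time series $x[i,j]=(x_i,\dots,x_j)$. A *factorization* is a representation $x=x^1\cdots x^r$ by factors, where superscripts are indices. Factors, prefixes, and suffixes are non-empty.

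An *expansion* of $x$ arises by replicating elements. The *condensed form* $x^*$ arises by collapsing every maximal constant factor to one element. We call $x$ *irreducible* if $x=x^*$.

A *warping path* for $x$ and $y$ leads from $(1,1)$ to $(|x|,|y|)$ by steps $(1,0)$, $(0,1)$, and $(1,1)$. The *dtw-distance* is
$$
\delta(x,y)=\min_{P}\Big(\sum_{(i,j)\in P}(x_i-y_j)^2\Big)^{1/2},
$$
where $P$ ranges over the warping paths. An optimal path defines expansions $\tilde x,\tilde y$ of equal length with $\delta(x,y)=\|\tilde x-\tilde y\|$. We use two facts from [6, Props. 3 and 4]:

- **(J1)** $\delta(x,y)=0$ if and only if $x^*=y^*$.
- **(J2)** If $x'$ is an expansion of $x$, then $\delta(x',z)\ge\delta(x,z)$ for all $z$.

Let $\mathcal T^*$ be the quotient of $\mathcal T$ by the relation $x^*=y^*$. A distance on $\mathcal T$ is *warping-invariant* if it depends only on the classes of its arguments. The *twi-distance* $\delta^*(x,y)$ is the infimum of the dtw-distances between the classes of $x$ and $y$. Jain's main result [6, Theorems 5 and 6] is that $\delta^*$ is a warping-invariant semi-metric on $\mathcal T^*$ with $\delta^*(x,y)=\delta(x^*,y^*)$.

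**Example 1.** For $x=(2,1,2)$, $z=(4/3)$, and $y=(0)$ we have $\delta^*(x,z)=1$, $\delta^*(z,y)=4/3$, and $\delta^*(x,y)=3$. Hence $\delta^*$ is not a metric. $\square$

### 2.3 The Time-Warp-Geodesic Distance

A *chain* from $x$ to $y$ with $k\ge1$ steps is a sequence $x=z^0,z^1,\dots,z^k=y$ in $\mathcal T$. Its *length* is $\sum_i\delta(z^{i-1},z^i)$. The *twg-distance* is
$$
d(x,y)=\inf\{\text{length of } Z : Z \text{ is a chain from } x \text{ to } y\}.
$$

To evaluate this infimum, we use the finite-dimensional version of James' norm [7] and its dual:
$$
V(u)=\max_{u=u^1\cdots u^r}\Big(\sum_{s=1}^r(\Sigma u^s)^2\Big)^{1/2},
\qquad
\|x\|_J=\max\{\langle u,x\rangle : u\in\mathbb R^{|x|},\ V(u)\le1\}.
$$
The first maximum is over all factorizations of $u$. The *radius* of $x$ at *level* $c\in\mathbb R$ and its square are
$$
R_x(c)=\|x-c\|_J,\qquad F_x(c)=R_x(c)^2 .
$$
The following recursion links the radius to chains.

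**Proposition 2.** *Let $|x|\ge2$ and $c\in\mathbb R$. Then*
$$
R_x(c)=\min_{x=yz}\ \min_{b\in\mathbb R}\ \Big\{|c-b|+\sqrt{F_y(b)+F_z(b)}\Big\}. \tag{1}
$$

The right-hand side describes a motion. Two parts of $x$ contract simultaneously to a common value $b$ and then travel to $c$ as a single element. The proposition shows that the cost of the best such motion is convex, although it is a minimum over exponentially many orders of merging.

A *block alignment* of $x$ and $y$ consists of factorizations $x=x^1\cdots x^r$ and $y=y^1\cdots y^r$ with the same number of factors, together with levels $c_1,\dots,c_r$. Our first main result is the explicit form of $d$.

**Theorem 3.** *For all $x,y\in\mathcal T$,*
$$
d(x,y)^2=\min\ \sum_{s=1}^r\big(\|x^s-c_s\|_J+\|y^s-c_s\|_J\big)^2, \tag{2}
$$
*where the minimum is over all block alignments. The infimum defining $d(x,y)$ is attained by a chain with at most $|x|+|y|$ steps.*

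In Example 1, the vector $u=(2,-1,2)/3$ satisfies $V(u)=1$ and $\langle u,x\rangle=7/3$. Hence the detour through $(4/3)$ is a shortest chain.

The second main result strengthens Jain's theorem from a semi-metric to a metric and shows that this metric is best possible.

**Theorem 4.**

1. *The twg-distance is warping-invariant and induces a geodesic metric on $\mathcal T^*$.*
2. *Every pseudo-metric $e$ on $\mathcal T$ with $e\le\delta$ satisfies $e\le d$.*
3. *If $|x^*|=m$ and $|y^*|=n$, then*
$$
d(x,y)\le\delta^*(x,y)\le\sqrt{\max(m,n)}\;d(x,y).
$$
4. *For all $m,n$, the factor $\sqrt{\max(m,n)}$ cannot be decreased, either for $d$ or for any other pseudo-metric $e\le\delta$.*

The proof also gives $\delta(x,y)\le\sqrt{\max(|x|,|y|)}\,d(x,y)$. The closure on any finite dataset is at least $d$. In our setting, the factor $\sqrt{2n}$ of [4] therefore improves to the optimal $\sqrt n$.

### 2.4 Computational Issues

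**Computing the Radius.** The radius function of a time series can be obtained from those of three shorter ones. We set $F=0$ for the empty sequence.

**Proposition 5.** *Let $|x|=n\ge2$. There is a compact interval $K_x$ containing $x_1$ such that $R_x$ has slope $-1$ to the left of $K_x$, slope $+1$ to the right of $K_x$, and*
$$
F_x=F_{x[1,n-1]}+F_{x[2,n]}-F_{x[2,n-1]}\qquad\text{on }K_x. \tag{3}
$$
*The function $F_x$ is continuously differentiable and piecewise quadratic with at most $2(n-1)$ breakpoints.*

**Computing the TWG-Distance.** Given the radius functions of all factors, a dynamic program evaluates Eq. (2). We use the real RAM, in which arithmetic operations, comparisons, and square roots have unit cost.

**Theorem 6.** *Let $N=|x^*|+|y^*|$. Then $d(x,y)$ can be computed exactly in time $O(|x|+|y|+N^3\log N)$.*

This is slower than the quadratic dynamic program for the twi-distance. For both distances, only condensed forms need to be stored in a dataset.

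## 3 Peculiarities of the TWI- and Fréchet Distance

Jain observed that expanding a prototype can change the decision of the dtw nearest-neighbor rule. The twi-distance removes this effect for exact replications. An arbitrarily small amount of noise brings it back.

**Example 7.** Let $x=(0,\dots,0)$ have length $n\ge5$, and let $x'=(\varepsilon,2\varepsilon,\dots,n\varepsilon)$ with $\varepsilon>0$. Take a second prototype $y=(3)$ and the query $z=(1)$. Then
$$
\delta^*(x,z)=1,\qquad \delta^*(y,z)=2,\qquad \lim_{\varepsilon\to0}\delta^*(x',z)=\sqrt n>2 .
$$
Replacing $x$ by $x'$ thus changes the nearest neighbor of $z$ for all small $\varepsilon$. In contrast, the triangle inequality gives $|d(x,z)-d(x',z)|\le\|x-x'\|$. $\square$

The discrete Fréchet distance is also stable under noise. It is a pseudo-metric below $\delta$ and hence below $d$. However, it can underestimate the dtw-distance even for nearby time series, where the twg-distance is exact.

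**Example 8.** Let $x$ be irreducible, let $|x|=|y|=n\ge2$, and suppose that $\|x-y\|\le h=\frac12\min_i|x_{i+1}-x_i|$. A factor of $x$ with two or more elements has radius at least $h$ at every level. A block alignment without such a factor pairs each $x_i$ with $y_i$. In both cases, the sum in Eq. (2) is at least $\|x-y\|^2$. Therefore
$$
d(x,y)=\delta^*(x,y)=\delta(x,y)=\|x-y\|.
$$
For $y=x+\varepsilon$ with small $\varepsilon>0$, this value is $\sqrt n\,\varepsilon$, whereas the discrete Fréchet distance is $\varepsilon$. $\square$

## 4 Conclusion

The largest pseudo-metric below the dtw-distance is a warping-invariant geodesic metric on condensed forms. It has an explicit form, approximates the twi-distance as well as any metric can, and is computable exactly in polynomial time. Our results are theoretical and concern real-valued time series. We leave open whether the running time can be made quadratic, whether an exact algorithm exists for multivariate time series, and how the twg-distance performs in classification.

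## A Metrification of DTW-Spaces

Sections A.1 and A.2 study the norm $\|\cdot\|_J$ and prove the recursion. Section A.3 determines shortest chains, and Section A.4 derives the metric properties. Sections A.5 and A.6 develop the algorithm.

Three ideas have precedents. Optimal msm transformations also decompose into blocks that first merge and then split [11, 14]. Replacing a merged factor by one virtual point resembles Melzak's construction for Steiner trees [10]. Vectors with $V(v)=\|v\|$ occur in Bellenot's study of the extreme points of James' space [1]. The proofs below do not use results from these works.

### A.1 Properties of the Dual James Norm

The norm $\|\cdot\|_J$ is invariant under reversing a time series. We collect its other basic properties.

**Lemma 9.**

1. *$\max_i|x_i|\le\|x\|_J\le\|x\|$.*
2. *Deleting an element does not increase $\|x\|_J$. Replicating an element does not change it.*
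3. *$R_x$ is convex and $1$-Lipschitz.*
4. *$F_{xy}\le F_x+F_y$.*

*Proof.* The upper bound in (1) follows from $V(u)\ge\|u\|$. Inserting a zero into $u$ leaves $V(u)$ unchanged. This proves the claim on deletions and hence the lower bound in (1).

Replacing two adjacent elements of $u$ by their sum does not increase $V(u)$. So replication does not increase $\|x\|_J$, which completes (2). In particular, $\|(1,\dots,1)\|_J=1$, and (3) follows.

Finally, $V(u)^2+V(w)^2\le V(uw)^2$. Together with the Cauchy–Schwarz inequality, this gives (4). $\square$

The next lemma allows us to substitute vectors for elements without increasing $V$.

**Lemma 10.** *Let $v\in\mathbb R^r$, and let $w^1,\dots,w^r$ satisfy $V(w^s)\le1$ and $\Sigma w^s=1$. Then the concatenation $u=(v_1w^1)\cdots(v_rw^r)$ satisfies $V(u)\le V(v)$.*

*Proof.* By substituting one element at a time, we may assume that $u$ arises from $v$ by replacing one element $a$ by $aw$, where $V(w)\le1=\Sigma w$. Fix a factorization of $u$. If $aw$ lies within one factor, then the factor sums are those of a factorization of $v$.

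Otherwise, $w$ is split into at least two pieces. Let $p$ and $q$ be the sums of the first and last piece. From $p^2+(1-p)^2\le1$ we obtain $p\in[0,1]$, and likewise $q\in[0,1]$. The squared sums of the other pieces total at most $1-p^2-q^2$.

Consider the first and last factors that meet $aw$. Let $A$ and $B$ be the sums of their parts outside $aw$. The factors that meet $aw$ contribute at most
$$
(A+ap)^2+a^2(1-p^2-q^2)+(aq+B)^2=A^2+a^2+B^2+2aAp+2aBq .
$$
If $aA>0$ and $aB>0$, then $AB>0$, and this is at most $(A+a+B)^2$. In the remaining cases it is at most one of
$$
A^2+a^2+B^2,\qquad (A+a)^2+B^2,\qquad A^2+(a+B)^2 .
$$
Each of these four bounds is the contribution of a factorization of the corresponding part of $v$. The other factors are unchanged, so $V(u)\le V(v)$. $\square$

### A.2 Cuts and Rigid Factorizations

A factorization $x=x^1\cdots x^r$ is *tight* at level $c$ if $F_x(c)=\sum_sF_{x^s}(c)$. A tight factorization with two factors is a *cut*. By Lemma 9(4), tightness is preserved by each of the following operations:

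- passing to a run $x^i\cdots x^j$ of consecutive factors,
- joining consecutive factors,
- replacing a factor by a tight factorization of it.

A time series $x$ is *rigid* at $c$ with *center* $\lambda$ if $R_x(t)=|t-\lambda|$ for all $t$ near $c$. Constant time series are rigid at every level. A factorization is *rigid* at $c$ if all its factors are. If their centers are $\lambda_1,\dots,\lambda_r$, then its *offset vector* is
$$
v=(c-\lambda_1,\dots,c-\lambda_r).
$$
We call $v$ *balanced* if $(\Sigma w)^2\le\|w\|^2$ for every factor $w$ of $v$. In this case $V(v)=\|v\|$.

**Lemma 11.** *A factorization of $x$ that is rigid at $c$ is tight at $c$ if and only if its offset vector $v$ is balanced. If $v$ is balanced and non-zero, then*
$$
R_x(t)\ge\|v\|+(t-c)\,\frac{\Sigma v}{\|v\|}\qquad\text{for all }t\in\mathbb R. \tag{4}
$$

*Proof.* Let $g(t)=\|v+(t-c)\|$. Lemma 9(4) gives $R_x\le g$ near $c$. If $v=0$, then the factorization is tight and $v$ is balanced. So assume that $v\ne0$.

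Suppose that the factorization is tight. Then $g(t)\ge R_x(t)\ge g(c)-|t-c|$ near $c$. Hence $g'(c)=\Sigma v/\|v\|$ lies in $[-1,1]$. Applying this argument to every run with a non-zero offset vector shows that $v$ is balanced.

Conversely, suppose that $v$ is balanced. For each $s$, choose $t_s\ne\lambda_s$ in an open interval on which $R_{x^s}(t)=|t-\lambda_s|$. Choose $w^s$ with $V(w^s)\le1$ and $\langle w^s,t_s-x^s\rangle=R_{x^s}(t_s)$. The affine function $t\mapsto\langle w^s,t-x^s\rangle$ lies below $R_{x^s}$ and touches it at $t_s$. So it equals $\pm(t-\lambda_s)$. After changing the sign of $w^s$ if necessary, it equals $t-\lambda_s$. In particular, $\Sigma w^s=1$.

The vector $u$ of Lemma 10 now satisfies $V(u)\le V(v)=\|v\|$. Therefore
$$
\|v\|\,R_x(t)\ge\langle u,t-x\rangle=\sum_sv_s(t-\lambda_s)=\|v\|^2+(t-c)\,\Sigma v .
$$
This is Eq. (4). Setting $t=c$ shows that the factorization is tight. $\square$

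A factorization is *normal* at $c$ if it is both tight and rigid at $c$. We prove Proposition 2 together with an additional assertion.

**Section 2.3, Proposition 2.** *Equation (1) holds for $|x|\ge2$. Moreover, at every level, every time series is rigid or has a cut.*

By repeated cutting, the additional assertion implies that normal factorizations exist at every level and that every cut can be refined to one.

*Proof.* We use induction on $|x|$. A time series of length one is rigid. Let $|x|\ge2$, and let $M$ be the right-hand side of Eq. (1). The minimum is attained because the expression is continuous in $b$ and at least $|c-b|$. Lemma 9(3,4) gives $R_x(c)\le M$. Lemma 9(4) also gives
$$
M\le|c-t|+\Big(\sum_sF_{z^s}(t)\Big)^{1/2} \tag{5}
$$
for every $t$ and every factorization $x=z^1\cdots z^l$ with $l\ge2$.

Let $x=yz$ and $b$ attain $M$. By induction, $y$ and $z$ have normal factorizations at $b$. Their concatenation $x=x^1\cdots x^r$ is rigid at $b$ and has $r\ge2$ factors. Its offset vector $v$ satisfies $M=|c-b|+\|v\|$. If $v=0$, then $x$ is constant with value $b$, and both assertions hold. Assume that $v\ne0$.

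Every proper run $x^i\cdots x^j$ is tight at $b$. Otherwise, joining it into one factor would contradict Eq. (5) for $t=b$. By Lemma 11, every proper factor of $v$ is balanced.

Next, Eq. (5) shows that $t\mapsto|c-t|+\|v+(t-b)\|$ has a local minimum at $b$. Hence $\kappa=\Sigma v/\|v\|$ satisfies
$$
|\kappa|\le1\qquad\text{and}\qquad\kappa\,(c-b)=|c-b| .
$$
Thus $v$ itself is balanced. Equation (4) at level $b$ gives $R_x(c)\ge\|v\|+\kappa(c-b)=M$, which proves Eq. (1).

If $b=c$, then $x=yz$ is a cut at $c$. If $b\ne c$, we combine Eq. (4) with $R_x(b)=\|v\|$ and the Lipschitz property. This gives $R_x(t)=\|v\|+|t-b|$ for all $t$ on the same side of $b$ as $c$. So $x$ is rigid at $c$. $\square$

### A.3 Shortest Chains

We first show that two chains can be traversed simultaneously.

**Lemma 12.** *Suppose there is a chain from $x$ to $y$ with $k$ steps and length at most $L$, and a chain from $x'$ to $y'$ with $k'$ steps and length at most $L'$. Then there is a chain from $xx'$ to $yy'$ with $k+k'-1$ steps and length at most $\sqrt{L^2+L'^2}$.*

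*Proof.* Assign times $0=t_0\le\dots\le t_k=1$ to the members of the first chain such that $\delta(z^{i-1},z^i)\le L(t_i-t_{i-1})$.

We can insert a member at any further time while keeping this property. To see this, consider a step from $p$ to $q$ with optimal expansions $\tilde p,\tilde q$. For $\theta\in[0,1]$, let $z=(1-\theta)\tilde p+\theta\tilde q$. Then (J2) gives $\delta(p,z)\le\theta\,\delta(p,q)$ and $\delta(z,q)\le(1-\theta)\,\delta(p,q)$.

Treat the second chain in the same way. Insert the $k-1$ intermediate times of the first chain into the second, and the $k'-1$ original intermediate times of the second into the first, counting multiplicities. Both chains now have the same times and $k+k'-1$ steps. Concatenate corresponding members.

Concatenating warping paths shows that $\delta(pp',qq')^2\le\delta(p,q)^2+\delta(p',q')^2$. So a step of duration $\tau$ in the new chain has length at most $\tau\sqrt{L^2+L'^2}$. The durations sum to one. $\square$

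**Section 2.3, Theorem 3.** *Equation (2) holds, and there is a shortest chain with at most $|x|+|y|$ steps.*

*Proof.* Write the right-hand side of Eq. (2) as $\rho(x,y)^2$ with $\rho\ge0$. The minimum exists because radius functions are continuous and tend to infinity as $|c|\to\infty$.

*Lower bound.* We show that every chain from $x$ to $y$ has length at least $\rho(x,y)$.

First let $|y|=|z|$. Given a block alignment of $x$ and $y$, factorize $z$ at the same positions as $y$. Lemma 9(1) gives $R_{z^s}(c_s)\le R_{y^s}(c_s)+\|y^s-z^s\|$. The triangle inequality in $\mathbb R^r$ then yields
$$
\rho(x,z)\le\rho(x,y)+\|y-z\| . \tag{6}
$$

Next let $y'$ arise from $y$ by doubling an element $a$. Lemma 9(2) gives $\rho(x,y')\le\rho(x,y)$. For the converse, take a block alignment of $x$ and $y'$ and distinguish two cases.

1. One of the two copies of $a$ lies in a factor of length at least two. Deleting this copy does not increase the cost.
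2. The two copies form the factors with indices $s$ and $s+1$. By Lemma 9(3,4), the two corresponding terms total at least $F_{x^s}(a)+F_{x^{s+1}}(a)\ge F_{x^sx^{s+1}}(a)$. The last value is the cost of pairing $x^sx^{s+1}$ with the single factor $(a)$ at level $a$.

Hence $\rho(x,\cdot)$ is invariant under expansions. Applying Eq. (6) to optimal expansions gives $\rho(x,z)\le\rho(x,y)+\delta(y,z)$ for all $y,z\in\mathcal T$. Since $\rho(x,x)=0$, the lower bound follows by induction along the chain.

*Upper bound.* We claim that for every $x$ and $c$ there is a chain from $x$ to $(c)$ with $|x|$ steps and length at most $R_x(c)$. This is clear for $|x|=1$. Otherwise, let $x=pq$ and $b$ attain the minimum in Eq. (1). Induction and Lemma 12 give a chain from $x$ to $(b,b)$ with $|x|-1$ steps and length at most $\sqrt{F_p(b)+F_q(b)}$. By (J2), we may replace its last member by $(b)$. Appending $(c)$ proves the claim.

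Now take an optimal block alignment of $x$ and $y$. By the claim, there is a chain from $x^s$ through $(c_s)$ to $y^s$ with $|x^s|+|y^s|$ steps and length at most $R_{x^s}(c_s)+R_{y^s}(c_s)$. Lemma 12 combines these $r$ chains into a chain from $x$ to $y$ with $|x|+|y|-r+1$ steps and length at most $\rho(x,y)$. $\square$

### A.4 Metric Properties and Warping-Invariance

**Section 2.3, Theorem 4.** *The twg-distance is the largest pseudo-metric below $\delta$. It is a warping-invariant geodesic metric on $\mathcal T^*$ and approximates $\delta^*$ within the optimal factor $\sqrt{\max(m,n)}$.*

*Proof.* Chains can be reversed and joined, so $d$ is a pseudo-metric with $d\le\delta$. If $e\le\delta$ is a pseudo-metric, then $e(x,y)$ is at most the length of any chain from $x$ to $y$. This proves assertion (2). By (J1), we have $d(x,x^*)=0$. Hence $d(x,y)=d(x^*,y^*)\le\delta^*(x,y)$, and $d$ is warping-invariant.

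Take an optimal block alignment of $x$ and $y$, and put $h_s=R_{x^s}(c_s)+R_{y^s}(c_s)$. By Lemma 9(1), each element of $x^s$ differs from each element of $y^s$ by at most $h_s$. There is a warping path for $x^s$ and $y^s$ with $\max(|x^s|,|y^s|)$ points. Concatenating these paths gives
$$
\delta(x,y)^2\le\sum_s\max(|x^s|,|y^s|)\,h_s^2\le\max(|x|,|y|)\,d(x,y)^2 .
$$
Applied to $x^*$ and $y^*$, this proves assertion (3). In particular, $d(x,y)=0$ implies $x^*=y^*$, so $d$ is a metric on $\mathcal T^*$.

To obtain a geodesic, take a shortest chain. Replace each step by the Euclidean segment between optimal expansions, traversed at unit speed. The segments join to a $1$-Lipschitz curve $[0,d(x,y)]\to\mathcal T^*$ from the class of $x$ to the class of $y$. By the triangle inequality, such a curve is isometric. This completes assertion (1).

For assertion (4), let $x=(\varepsilon,2\varepsilon,\dots,m\varepsilon)$ and $y=(1+\varepsilon,\dots,1+n\varepsilon)$ with $0<\varepsilon<1/m$. Both are irreducible, and every warping path has at least $\max(m,n)$ points. Hence
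$$
\delta^*(x,y)\ge(1-m\varepsilon)\sqrt{\max(m,n)} .
$$
The chain $x,(0),(1),y$ shows that $e(x,y)\le1+O(\varepsilon)$ for every pseudo-metric $e\le\delta$. Letting $\varepsilon\to0$ completes the proof. $\square$

### A.5 Structure of the Radius Function

The function $F_x$ is convex. A normal factorization at $c$ gives a quadratic function $\sum_s(t-\lambda_s)^2$ that locally touches $F_x$ from above at $c$. Hence $F_x$ is differentiable everywhere and, being convex, continuously differentiable. Put $\sigma_x=F_x'/2$. Then $\sigma_x$ is non-decreasing, $|\sigma_x|\le R_x$, and
$$
\sigma_x(c)=\Sigma v \tag{7}
$$
for the offset vector $v$ of every normal factorization at $c$.

We now define the *core* $K_x=[a_x,b_x]$. If $x$ is constant, we set $a_x=b_x=x_1$.

Suppose that $x$ is non-constant and has length $n$. Then $R_x>0$, and $R_x'=\sigma_x/R_x$ is continuous and non-decreasing. A cut at $c$ implies $F_x(c)\ge(c-x_1)^2+(c-x_n)^2$, whereas $R_x(c)\le R_x(0)+|c|$. So for large $|c|$ there is no cut, and $x$ is rigid. Since $R_x$ tends to infinity in both directions, $R_x'$ equals $-1$ far to the left and $+1$ far to the right. The set where $|R_x'|<1$ is therefore a non-empty bounded open interval. We define $a_x$ and $b_x$ as its endpoints.

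In both cases, put $\alpha_x=a_x+R_x(a_x)$ and $\beta_x=b_x-R_x(b_x)$. Then
$$
R_x(c)=\alpha_x-c\quad(c\le a_x),\qquad R_x(c)=c-\beta_x\quad(c\ge b_x). \tag{8}
$$

**Lemma 13.** *If $|x|\ge2$, then $x$ has a cut at every level in $K_x$.*

*Proof.* If $x$ is constant, then all its factors have radius zero at level $x_1$. Otherwise, $x$ is not rigid in the interior of $K_x$ and so has a cut there. The endpoints follow by continuity, because there are only finitely many positions for a cut. $\square$

The next lemma shows that factors inherit cuts.

**Lemma 14.**

1. *If $|\sigma_x(c)|=R_x(c)$, then $\sigma_p(c)$ lies between $0$ and $\sigma_x(c)$ for every prefix $p$ of $x$.*
2. *Let $x=yz$ be a cut at $c$. If $y'$ is a suffix of $y$ and $z'$ is a prefix of $z$, then $F_{y'z'}(c)=F_{y'}(c)+F_{z'}(c)$.*

*Proof.* By reversal symmetry, it suffices to prove (2) for $y'=y$. We use induction on $|x|$. The case $|x|=1$ is trivial. For $|x|\ge2$, we first prove a claim that holds at any level $c$.

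*Claim.* Let $x=x^1\cdots x^r$ be normal at $c$, with $r\ge2$ and offset vector $v$. Let $q$ be a prefix of $x^k$, and let $q=q^1\cdots q^l$ be normal at $c$, with offset vector $w$. Then the factorization
$$
p=x^1\cdots x^{k-1}q^1\cdots q^l
$$
is normal at $c$, and $\sigma_p(c)$ lies between $v_1+\dots+v_{k-1}$ and $v_1+\dots+v_k$.

To prove the claim, fix $j\le l$ and put $W=w_1+\dots+w_j$. By Eq. (7), $W=\sigma_{q^1\cdots q^j}(c)$. Since $x^k$ is rigid, we have $\sigma_{x^k}(c)=v_k=\pm R_{x^k}(c)$. Assertion (1) for the shorter time series $x^k$ gives $W=\theta v_k$ for some $\theta\in[0,1]$.

For $i<k$, put $A=v_i+\dots+v_{k-1}$ and $Q=v_i^2+\dots+v_{k-1}^2$. Since $v$ is balanced,
$$
A^2\le Q\qquad\text{and}\qquad A^2+2Av_k\le Q .
$$
A convex combination gives $A^2+2AW\le Q$. Since $w$ is balanced, we obtain
$$
(A+W)^2\le Q+w_1^2+\dots+w_j^2 .
$$
Hence $(v_1,\dots,v_{k-1},w_1,\dots,w_l)$ is balanced. The claim follows from Lemma 11 and Eq. (7).

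*Assertion (2).* Refine the cut $x=yz$ to a normal factorization and apply the claim to the prefix $p=yz'$. The resulting tight factorization has a boundary between $y$ and $z'$. Joining the factors on each side proves the assertion.

*Assertion (1).* If $x$ is constant, then $\sigma_p=\sigma_x$. Otherwise, after negating $x$ and $c$ if necessary, we may assume that $\sigma_x(c)=R_x(c)$. This means that $c\ge b_x$. Lemma 9(2) gives
$$
\sigma_p(c)\le R_p(c)\le R_x(c)=\sigma_x(c).
$$
Since $\sigma_p$ is non-decreasing, it remains to show that $\sigma_p(b_x)\ge0$.

By Lemma 13, $x$ has a normal factorization at $b_x$ with at least two factors. Its offset vector satisfies $\Sigma v=\|v\|=V(v)>0$. Every partial sum $S=v_1+\dots+v_k$ therefore satisfies $S^2+(\Sigma v-S)^2\le(\Sigma v)^2$, which forces $S\ge0$. The claim at level $b_x$ gives $\sigma_p(b_x)\ge0$. $\square$

**Section 2.4, Proposition 5.** *Let $|x|=n\ge2$. Then $x_1\in K_x$, Eq. (3) holds, and $F_x$ is piecewise quadratic with at most $2(n-1)$ breakpoints.*

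The other assertions of the proposition were established above.

*Proof.* The prefix $p=(x_1)$ has $\sigma_p(c)=c-x_1$. Lemma 14(1) at the levels $a_x$ and $b_x$ gives $a_x\le x_1\le b_x$.

Let $c\in K_x$. By Lemma 13, $x$ has a cut at $c$, say after position $k$. Lemma 14(2) yields
$$
F_{x[i,j]}(c)=F_{x[i,k]}(c)+F_{x[k+1,j]}(c)\qquad\text{for } i\in\{1,2\},\ j\in\{n-1,n\},
$$
where the identity is trivial if one part is empty. The alternating sum of these four identities is Eq. (3). By Eqs. (3) and (8) and induction, $F_x$ is piecewise quadratic with finitely many pieces.

It remains to count the breakpoints. For every factor $z$ of $x$, exclude the following levels:

- the breakpoints of $F_z$,
- the endpoints of $K_z$,
- the isolated zeros of $F_p+F_q-F_z$, for all factorizations $z=pq$.

This excludes finitely many levels. Let $c$ be any other level. Every cut of a factor at $c$ persists near $c$, so second derivatives at $c$ are additive over cuts. A factor without a cut is rigid and has second derivative $2$. Hence $F_z''(c)=2r$ if repeated cutting splits $z$ into $r$ factors without cuts. Together with Eq. (8) and Lemma 13, this shows that a factor $z$ with $|z|\ge2$ has a cut at $c$ if and only if $c\in K_z$.

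For $1\le k<n$, define the possibly empty interval
$$
I_k=\bigcap_{i\le k<j}K_{x[i,j]} .
$$
Cut $x$ repeatedly at level $c$ until no factor has a cut. If there is a boundary after position $k$, then it is a cut of $x$, and Lemma 14(2) gives $c\in I_k$. Otherwise, positions $k$ and $k+1$ lie in a common factor without a cut, and $c\notin I_k$. Therefore
$$
F_x''(c)=2+2\,\big|\{k:c\in I_k\}\big|
$$
for all but finitely many $c$. Since $F_x$ is continuously differentiable, each of its breakpoints is an endpoint of one of the $n-1$ intervals $I_k$. $\square$

### A.6 The Algorithm

For time series $p$ and $q$, let $H(p,q)=\min_c\big(R_p(c)+R_q(c)\big)$. By Theorem 3, $d(x,y)^2$ is the minimum of $\sum_sH(x^s,y^s)^2$ over all pairs of factorizations with equally many factors.

We call a pair $(p,q)$ *elementary* if it has one of the following types:

1. $|q|=1$ or $|p|=1$. Then $H(p,q)=R_p(q_1)$ or $H(p,q)=R_q(p_1)$, respectively.
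2. $b_p<a_q$. Then $H(p,q)=\alpha_q-\beta_p$.
3. $b_q<a_p$. Then $H(p,q)=\alpha_p-\beta_q$.

The value for type 1 follows from the Lipschitz property. For types 2 and 3, Eq. (8) shows that the convex function $R_p+R_q$ is constant between the two cores, with the stated value.

**Lemma 15.** *Some optimal block alignment consists of elementary pairs.*

*Proof.* Choose an optimal block alignment with the largest number of factors. Suppose that one of its pairs $(p,q)$ is not elementary. Then $|p|,|q|\ge2$ and $K_p\cap K_q\neq\emptyset$.

By Eq. (8) and the Lipschitz property, $R_p+R_q$ is non-increasing to the left of $\max(a_p,a_q)$ and non-decreasing to the right of $\min(b_p,b_q)$. So it has a minimizer $c\in K_p\cap K_q$. Lemma 13 provides cuts $p=p^1p^2$ and $q=q^1q^2$ at $c$. The triangle inequality in $\mathbb R^2$ gives
$$
\sum_{s=1}^2\big(R_{p^s}(c)+R_{q^s}(c)\big)^2\le\big(R_p(c)+R_q(c)\big)^2 .
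$$
We obtain an optimal block alignment with more factors, a contradiction. $\square$

**Section 2.4, Theorem 6.** *The twg-distance can be computed in time $O(|x|+|y|+N^3\log N)$.*

*Proof.* Replace $x$ and $y$ by their condensed forms in linear time. The algorithm then has two phases.

*Phase 1: radius functions.* Process the factors $z$ of $x$ and $y$ in order of increasing length. For each factor, store $a_z,b_z,\alpha_z,\beta_z$ and the sorted list of quadratic pieces of $F_z$. Constant factors are immediate.

For a non-constant factor $z$, merge three stored lists to obtain the right-hand side $G$ of Eq. (3). The functions $G$ and $F_z$ are continuously differentiable and agree on the non-degenerate interval $K_z$, which contains $z_1$. Consequently:

- $b_z$ is the least $c\ge z_1$ with $G'(c)\ge0$ and $G'(c)^2=4G(c)$.
- $a_z$ is the greatest $c\le z_1$ with $G'(c)\le0$ and $G'(c)^2=4G(c)$.

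We find both by scanning the pieces and solving an equation of degree at most two on each. Equation (8) supplies $F_z$ outside the core. Finally, we join adjacent pieces that carry the same polynomial. By Proposition 5, all lists have $O(N)$ pieces. There are $O(N^2)$ factors, so this phase takes time $O(N^3)$.

*Phase 2: block alignment.* Let $T(i,j)$ be the least cost of aligning $x[1,i]$ with $y[1,j]$ by elementary pairs. We set $T(0,0)=0$, and $T(i,j)=\infty$ if exactly one index is zero. For $i,j\ge1$,
$$
T(i,j)=\min\big\{T(k,l)+H\big(x[k+1,i],\,y[l+1,j]\big)^2\big\},
$$
where the minimum is over all $k<i$ and $l<j$ that give an elementary pair. Lemma 15 shows that $T(|x|,|y|)=d(x,y)^2$.

We process the rows $k=0,1,\dots$ in order. When row $k$ is reached, its entries are final, and we use them to update all later rows. There are $O(N^3)$ transitions of type 1 in total. Each needs one binary search in a stored list.

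For type 2, fix $k$ and $j$. Each $l<j$ with $T(k,l)<\infty$ defines a factor $q=y[l+1,j]$ and a line
$$
\ell_q(t)=T(k,l)+\alpha_q^2-2\alpha_q t .
$$
For $i>k$ and $p=x[k+1,i]$, the best candidate of type 2 for $T(i,j)$ from row $k$ is
$$
\beta_p^2+\min\{\ell_q(\beta_p):a_q>b_p\}.
$$
Give each line the key $a_q$ and each query $p$ the key $b_p$. Process lines and queries by decreasing key, with queries first in case of ties. Maintain the lower envelope of the lines seen so far in a balanced search tree. This is the dual form of online convex hull maintenance [12] and takes $O(\log N)$ amortized time per insertion or query. So each of the $O(N^2)$ choices of $(k,j)$ takes time $O(N\log N)$.

Type 3 is handled in the same way, using increasing keys, the lines $T(k,l)+\beta_q^2-2\beta_qt$ with keys $b_q$, and the query points $\alpha_p$ with keys $a_p$. Phase 2 therefore takes time $O(N^3\log N)$. $\square$
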